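# Labeling Graphs with Subquadratic Width: One Permutation-Invariant Layer Is Worth Two Steps of Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

A central aim of deep structured prediction is to replace inference algorithms by networks that map pairwise features directly to labels. Herzig et al. (2018) showed that one layer of two nested sums can represent any permutation-invariant labeling of $n$ distinguishable nodes. Their layer copies the whole graph into a summary of quadratic size. We determine what the architecture can do with any smaller summary. In the standard dense model of noisy pairwise features, the best $T$-layer network with summaries of $o(n^2)$ bits has exactly the asymptotic risk of $2T$ steps of belief propagation. Summaries of $O(n\log n)$ bits already attain this risk. The result holds for every fixed depth, finite label set, interaction matrix and bounded loss, and the component functions may be arbitrary. The lower bound handles inputs in which each edge is seen by both endpoints. It therefore also shows that constant-round broadcast protocols with $o(n)$-bit messages cannot improve on the limit of belief propagation.

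## 1 Introduction

Many prediction problems ask for a joint labeling of objects from evidence about each object and each pair. Scene graphs are one example, and community detection is another. The classical solution specifies a pairwise score and runs an inference algorithm such as belief propagation (BP). The deep learning solution trains a network to output the labels directly.

Herzig et al. (2018) proposed a general form for such a network, the *graph-permutation invariant* (GPI) layer. An inner sum collects the features around each node. An outer sum collects all nodes into a summary of the graph, from which the labels are read. They proved that, when node features are distinct, one layer represents every labeling function that commutes with renaming the nodes. Unlike a round of message passing, such a layer can see the entire graph.

Their proof hashes all the edge features into the summary. This leaves open the question that matters for design: how much better than message passing is the architecture when its summary is smaller than the graph? We give an exact answer.

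| Bits in each inner sum | Bits in the outer sum | Power of $T$ layers |
|---|---|---|
| $o(n)$ | unrestricted | $T$ steps of BP |
| unrestricted | $o(n^2)$ | **$2T$ steps of BP** |
| $O(n\log n)$ | $O(n^2\log n)$ | the whole rounded input is available at $T=1$ |

The last row is the construction of Herzig et al. The middle row is our main result, and the first is a by-product of its proof.

The difficulty in the middle row is that each node may apply an arbitrary function to all its edges, so every edge is processed by two parties. Standard lower bounds for distributed estimation use the conditional independence of disjoint inputs, which is lost here. Shared edges can even serve as encryption keys, so the public messages need not show what the nodes have learned. We overcome this by rerunning the network many times, with fresh noise on the edges of a small set of nodes.

The contributions are: a) The exact optimal risk of GPI networks of subquadratic width, at every fixed depth. b) A method for sharp estimation lower bounds when edges are shared. c) Consequences for depth separation and for community detection by broadcast.

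## 2 Structured Prediction with Noisy Pairwise Features

There are $n$ nodes. The pairs $(y_i,z_i)$ of label and node feature are i.i.d., with $y_i\in\{1,\dots,r\}$. Let $\pi_i$ be the conditional distribution of $y_i$ given $z_i$. For a symmetric $r\times r$ matrix $F$, the edge features are

$$z_{ij}=z_{ji}=\frac{F_{y_iy_j}}{\sqrt n}+w_{ij}\qquad(i\ne j).\tag{1}$$

Here the $w_{ij}=w_{ji}$ are independent standard Gaussians, independent of the nodes. The posterior of $y$ is a conditional random field with singleton and pairwise scores. The model includes spiked matrices with finitely supported priors and the Gaussian form of the dense stochastic block model (Lesieur et al., 2017). Its parameters are fixed as $n\to\infty$. We write $o_P(1)$ for a term that tends to zero in probability.

We identify a prediction with its vector of losses against the $r$ possible labels. A *loss* is thus a compact set $\mathcal D\subset[0,\infty)^r$. A predictor chooses $\ell_i\in\mathcal D$ for each node and incurs $\frac1n\sum_i\ell_i(y_i)$. Classification error and squared error are special cases.

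The performance of BP is described by a single-node problem. Let $(y,\pi)$ be distributed as $(y_1,\pi_1)$, and let $Q\succeq0$. We observe $\pi$ and $h=Qe_y+g$, with independent $g\sim N(0,Q)$. The posterior is

$$\mu_Q(\pi,h)_a\propto\pi(a)\exp(h_a-Q_{aa}/2).$$

Define

$$R(Q)=\mathbb E\min_{\ell\in\mathcal D}\langle\ell,\mu_Q\rangle,\qquad \Psi(Q)=F\,\mathbb E[\mu_Q\mu_Q^\top]F,\qquad Q_0=0,\quad Q_{s+1}=\Psi(Q_s).$$

Put $\theta_j=Fe_{y_j}$ and $\Sigma=\mathbb E\theta_1\theta_1^\top$. Then $u^\top(\Sigma-\Psi(Q))u$ is the least mean squared error for $\langle u,Fe_y\rangle$ in the single-node problem. In particular, $0\preceq Q_s\preceq\Sigma$.

On a dense graph, BP takes the form known as approximate message passing. Starting from $h_i^0=0$ and $\mu_i^{-1}=0$, it computes

$$\mu_i^s=\mu_{Q_s}(\pi_i,h_i^s),\qquad h_i^{s+1}=\frac1{\sqrt n}\sum_{j\ne i}z_{ij}F\mu_j^s-F\Gamma_sF\mu_i^{s-1},\tag{2}$$

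where $\Gamma_s=\mathbb E[\operatorname{diag}\mu_{Q_s}-\mu_{Q_s}\mu_{Q_s}^\top]$. We use the following known fact, for the upper bounds only.

**State evolution** (Bayati & Montanari, 2011; Javanmard & Montanari, 2013; Gerbelot & Berthier, 2023). *For fixed $s$, the empirical distribution of $(\pi_i,y_i,h_i^s)$ converges weakly, in probability, to the law of $(\pi,y,h)$ in the single-node problem with $Q=Q_s$.*

Thus $R(Q_s)$ is the asymptotic risk of $s$ steps of BP.

## 3 Width-Limited Permutation-Invariant Prediction

We measure width in bits, since one real number of unlimited precision could encode the graph. A sum *has $b$ bits* if it is taken in a commutative monoid with at most $2^b$ elements. This covers sums and maxima of fixed-point vectors.

**Definition 1.** A *GPI network* of depth $T$ starts from the states $x_i=(i,z_i)$ and applies $T$ layers of the form

$$x_v\leftarrow\rho\Big(x_v,\ \sum_{i=1}^n\alpha\Big(x_i,\sum_{j\ne i}\phi(x_i,z_{ij},x_j)\Big)\Big).\tag{3}$$

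The final states are the predictions. The functions $\phi,\alpha,\rho$ are arbitrary measurable maps, and may depend on $n$, the layer and a shared random seed. The network has *inner width* $L$ if its inner sums have $L$ bits, and *outer width* $W$ if its outer sums have $W$ bits.

### 3.1 Characterizing the Optimal Risk

**Theorem 1.** *Fix the model, the loss and the depth $T$.*

1. *Some GPI network with $L,W=O(n\log n)$ has loss $R(Q_{2T})+o_P(1)$.*
2. *Every GPI network with $W=o(n^2)$ has loss at least $R(Q_{2T})-o_P(1)$, with no restriction on its inner sums.*

**Proof.** We begin with part 1, by fitting two steps of (2) into one layer. Suppose $x_j$ stores $j,\pi_j,\mu_j^s,\mu_j^{s-1}$. Let $\phi$ place $(z_{ij},\mu_j^s)$ in slot $j$ of a table, as in Herzig et al. From the inner sum, $\alpha$ computes $\mu_i^{s+1}$ and outputs two tables. The first has $\mu_i^{s+1}$ in slot $i$. The second has $z_{ij}F\mu_i^{s+1}/\sqrt n$ in every slot $j\neq i$. After the outer sum, slot $v$ contains what $\rho$ needs to compute $\mu_v^{s+2}$.

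The maps $\mu_Q(\pi,\cdot)$ are uniformly Lipschitz, and all $|z_{ij}|\le n$ with high probability. Rounding to $O(\log n)$ bits per number therefore changes the final beliefs by $o(1)$. To predict, draw $\ell_v$ from a finite net of $\mathcal D$ with softmin weights in $\langle\ell,\mu_v^{2T}\rangle$. These weights are continuous in the belief, so state evolution applies. Refining the net and sharpening the softmin slowly gives part 1.

We now prove part 2. The plan is to alternate between two bounds, on what is publicly known about the labels and on what a group of nodes knows about its own labels. Each passage from one to the other costs one step of BP.

**Protocols.** Let $k=k_n\to\infty$ with $k\le\log n$. Split the nodes into $k$ *groups* whose sizes differ by at most one. The *strip* $Z_A$ of a group $A$ consists of all edge features with an endpoint in $A$. Call a sequence *negligible* if it is $O(k^{-c})$ for every $c$. This property survives square roots and multiplication by powers of $k$.

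A *protocol* starts from public information $H_0$. This consists of the node features, a seed independent of the instance, and the labels and strips of a bounded number of *exposed* groups. In round $t$, each group $A$ publishes a message of fixed length that depends on $H_{t-1}$ and $Z_A$. Appending these messages to $H_{t-1}$ gives $H_t$. The protocol is *light* if $C/n^2$ is negligible, where $C\ge1$ bounds the total number of message bits.

A network with $W=o(n^2)$ gives a light $T$-round protocol with no exposed groups. Take $k=\lfloor\log\min(n,n^2/W)\rfloor$, and let each group publish its part of the outer sum. Then $C=TkW$, and all states after $t$ layers are determined by $H_t$. It suffices to prove the following.

> **(∗)** In a light protocol, predictions determined by $H_T$ have average loss at least $R(Q_{2T})-o_P(1)$ on every unexposed group.

Statements about "every group" refer to every sequence of groups. Our errors are bounded, so choosing the worst group for each $n$ shows that they vanish in mean, uniformly over groups. We may therefore average such statements over groups.

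**Two tools.** Fix an unexposed group $A$, and let $i$ be an independent uniform node of $A$. Given the other labels, the noise in the evidence about $y_i$ is

$$g_i=\frac1{\sqrt n}\sum_{j\ne i}w_{ij}\theta_j .$$

An *observation* $O$ consists of $H_0$ together with any function of $H_0$ and the edge features. The next definition says that $O$ misses a Gaussian part of $g_i$.

**Definition 2.** For random vectors in $\mathbb R^r$, write $x\approx x'$ if

$$\mathbb E\varphi(O,y,i,x)-\mathbb E\varphi(O,y,i,x')\to0$$

uniformly over functions $\varphi$ that are bounded by 1 and 1-Lipschitz in the last argument. For $0\preceq Q\preceq\Sigma$, call $O$ *$Q$-limited* if $g_i\approx\zeta+\eta$ for some random vector $\zeta$ and some $\eta\sim N(0,\Sigma-Q)$ independent of $(O,y,i,\zeta)$.

We identify row and column vectors in $\mathbb R^r$. To verify the definition, it is enough to show

$$g_i\approx\zeta_0+\frac{\tilde g\,\Xi}{\sqrt n},\qquad \frac{\Xi^\top\Xi}{n}\succeq\Sigma-Q-\delta I,\qquad 0\le\delta=o_P(1),\tag{4}$$

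where $\tilde g$ is a standard Gaussian row vector independent of $(O,y,i,\zeta_0,\Xi,\delta)$. Indeed, adding $N(0,\delta I)$ noise preserves $\approx$. We can then split off $\eta$ and absorb the remaining Gaussian into $\zeta$.

Let $\Theta_A$ be the matrix with rows $\theta_j$, $j\in A$. Write $P_V$ for orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. A random subspace is *thin* if $\mathbb E\dim V/n$ is negligible.

**Lemma 1.** *Suppose $O$ is $Q$-limited.*

*(a) For every loss, predictions determined by $O$ and $o(|A|)$ bits of arbitrary advice have average loss at least $R(Q)-o_P(1)$ on $A$.*

*(b) Every thin subspace $V\subseteq\mathbb R^A$ determined by $O$ satisfies $|A|^{-1}\Theta_A^\top P_V^\perp\Theta_A\succeq\Sigma-\Psi(Q)-o_P(1)I$.*

The second tool says that a law with small divergence from the standard Gaussian law $\gamma$ looks Gaussian outside a small subspace.

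**Lemma 2.** *Let $G$ be a random $m\times d$ matrix with rows $G_i$ and law $\nu$, and let $\beta>0$. There is a subspace $V(\nu,\beta)\subseteq\mathbb R^d$, of dimension at most $2r\,\mathrm{KL}(\nu\|\gamma)/\beta$, with the following property. For any $M,\Theta\in\mathbb R^{d\times r}$, put $V^+=V(\nu,\beta)+\operatorname{col}M$ and $\Xi=P_{V^+}^\perp\Theta$. Then, for an independent standard Gaussian row $\tilde g$,*

$$\frac1m\sum_{i=1}^m\mathrm{TV}\big((GP_{V^+},G_i\Xi),\ (GP_{V^+},\tilde g\,\Xi)\big)\le\sqrt{\beta/m}.$$

Both lemmas are proved in the Supplementary Material.

**Replicas.** Let $D$ be the union of the unexposed groups other than $A$. Let $X=(z_{ij})_{i\in A,j\in D}$, and let $X_0$ be its noise part. Let $\Pi$ project $\mathbb R^A$ onto the vectors that are constant on each label class. Then $\Pi$ has rank at most $r$, and $(I-\Pi)X=(I-\Pi)X_0$ contains no signal. With $X_0'$ an independent copy of $X_0$, put

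$$G=(I-\Pi)X_0+\Pi X_0'.$$

Let $\mathcal F$ consist of $H_0$, $y$, $\Pi X$ and all edge features outside $X$. The matrix $G$ is standard Gaussian and independent of $\mathcal F$, and $X=\Pi X+(I-\Pi)G$. Moreover,

$$\mathbb E\big\|g_i-G_i\Theta_D/\sqrt n\big\|^2=O(1/k).\tag{5}$$

To see this, note that the nodes outside $D$ contribute $O(1/k)$, and $\Pi(X_0-X_0')$ contributes $O(1/|A|)$.

Take fresh independent standard Gaussian matrices $G^1,\dots,G^{k^2}$. *Replica $q$* is the instance obtained by replacing $X$ with $\Pi X+(I-\Pi)G^q$. We mark its quantities with a superscript $q$.

Now run the protocol on all replicas in parallel, each with the original seed. This is again a light protocol, with the same number of rounds, once we expose $A$ and add the $G^q$ to the seed. Indeed, each group can then compute its strip in every replica. We also add $i$ and a uniform index $q\in\{1,\dots,k^2\}$ to the seed. Denote the history of this larger protocol by $\hat H_t$.

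The pairs $(\mathcal F,G^q)$ and $(\mathcal F,G)$ have the same law. By (5), we may therefore verify (4) in replica $q$, with $G_i^q\Theta_D/\sqrt n$ in place of $g_i$.

**The induction.** For $s\ge0$ and $t=\lfloor s/2\rfloor$, consider the following statement.

> **$\mathsf P_s$.** Take any light protocol and any unexposed group $A$. Let $V\subseteq\mathbb R^A$ be a thin subspace, determined by $H_t$ if $s$ is even and by $(H_t,Z_A)$ if $s$ is odd. Then
> $$|A|^{-1}\Theta_A^\top P_V^\perp\Theta_A\succeq\Sigma-Q_{s+1}-o_P(1)I.\tag{6}$$

We will apply $\mathsf P_s$ to the replicated protocol, with uniformly thin subspaces $U_B$ for the groups $B\subseteq D$. Since $|D|/n\to1$, averaging then gives

$$\frac1n\sum_{B\subseteq D}\Theta_B^\top P_{U_B}^\perp\Theta_B\succeq\Sigma-Q_{s+1}-o_P(1)I.\tag{7}$$

For the base case, $G$ is independent of $(H_0,y,i)$. So (4) holds for $O=H_0$, with $Q=0$, $\zeta_0=0$ and $\Xi=\Theta_D$. Lemma 1(b) gives $\mathsf P_0$.

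**Step 1: $\mathsf P_{2t}$ implies $\mathsf P_{2t+1}$.** Let $V$ be thin and determined by $(H_t,Z_A)$. We first discretize it. By Markov's inequality, $\dim V\le d$ with probability $1-o(1)$, for some $d\geq 1$ with $d/n$ negligible. Set $V=\{0\}$ otherwise. Round an orthonormal basis of $V$ to a $1/k$-net of such bases in operator norm. These changes alter the left side of (6) by $o_P(1)$. Now $V$ is described by $C'=O(d|A|\log k)$ bits, and $C'/n^2$ is negligible.

By Lemma 1(b), it suffices to show that $O=(H_0,V)$ is $Q_{2t+1}$-limited.

Starting from $H_0$, reveal $V^1$, the rows of $G^1$ in order, then $V^2$, the rows of $G^2$, and so on. Let $\mathcal B$ consist of $q$, $i$ and everything revealed before the row $G_i^q$. The entropy of $y$ is at most $n\log r$, so the chain rule gives

$$I(y;G_i^q\mid\mathcal B)\le\frac{n\log r}{k^2|A|}=O(1/k).\tag{8}$$

Let $\nu$ be the law of $G_i^q$ given $\mathcal B$. The matrix $G^q$ is independent of everything revealed before $V^q$. A second use of the chain rule gives $\mathbb E\,\mathrm{KL}(\nu\|\gamma)\le C'/|A|$.

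Thus $U=V(\nu,1/k)\subseteq\mathbb R^D$ is thin. It is determined by $\mathcal B$, which is determined by $\hat H_t$ because $A$ is exposed. Let $U_B$ be the coordinate projection of $U$ to $\mathbb R^B$, so that $U\subseteq\bigoplus_BU_B$. By (7), the matrix $\Xi=P_U^\perp\Theta_D$ satisfies

$$\Xi^\top\Xi/n\succeq\Sigma-Q_{2t+1}-o_P(1)I.$$

By (8) and Pinsker's inequality, we may replace $G_i^q$ by a row $G'\sim\nu$ that is independent of $y$ given $\mathcal B$. This changes its joint law with $(\mathcal B,y)$ by $o(1)$ in total variation. Condition on $(\mathcal B,y)$, which determines $(O^q,y,i)$, and apply Lemma 2 with $m=1$ and $M=0$. We obtain

$$\frac{G_i^q\Theta_D}{\sqrt n}\approx\frac{G'P_U\Theta_D}{\sqrt n}+\frac{\tilde g\,\Xi}{\sqrt n}.$$

This is (4) with $Q=Q_{2t+1}$.

**Step 2: $\mathsf P_{2t+1}$ implies that $H_{t+1}$ is $Q_{2t+2}$-limited.** For a group $B\subseteq D$, let $G_B^q$ be the $A\times B$ block of $G^q$, and let $G_{-B}^q$ be the rest. The block affects only the strips of $A$ and $B$.

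Hold the histories $H_0,H_1^q,\dots,H_t^q$ fixed. Let $\Omega_B^q$ be the set of values of this block that leave the messages of $A$ and $B$ unchanged in rounds $1,\dots,t+1$. By induction on rounds, these are exactly the values that reproduce $H_{t+1}^q$. So, given $(\mathcal F,G_{-B}^q,H_{t+1}^q)$, the block has law

$$\nu_B^q=\gamma(\,\cdot\mid\Omega_B^q).$$

The mean of $\mathrm{KL}(\nu_B^q\|\gamma)=-\log\gamma(\Omega_B^q)$ is a conditional entropy of the messages, so it is at most $C$. Hence $V_B^q=V(\nu_B^q,\sqrt C)$ is thin.

The subspace $V_B^q$ depends on the other blocks of $G^q$, which prevents us from combining the blocks. We therefore use the earlier replicas, and put

$$U_B=\sum_{q'<q}V_B^{q'},\qquad M_B=P_{U_B}\Theta_B,\qquad\Xi_B=\Theta_B-M_B.$$

These have three properties.

*(i) They do not depend on $G^q$.* They are functions of $\mathcal F^+=(\mathcal F,q,G^1,\dots,G^{q-1})$, which is independent of $G^q$.

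*(ii) The residuals are large.* In every replica, the messages of $A$ and $B$ in round $t+1$ can be computed from $(\hat H_t,Z_B)$. So $U_B$ is a thin subspace determined by $(\hat H_t,Z_B)$, and $\mathsf P_{2t+1}$ applies. If $\Xi$ stacks the $\Xi_B$, then (7) gives

$$\Xi^\top\Xi/n\succeq\Sigma-Q_{2t+2}-o_P(1)I.$$

*(iii) Replica $q$ adds little.* Let $V_B^+=V_B^q+\operatorname{col}M_B$ and $\Xi_B'=P_{V_B^+}^\perp\Theta_B$. Then $\Xi_B-\Xi_B'=P_{V_B^+}\Xi_B$ and $V_B^+\subseteq U_B+V_B^q$. Hence

$$\|\Xi_B-\Xi_B'\|_F^2\le\|P_{U_B+V_B^q}\Theta_B\|_F^2-\|P_{U_B}\Theta_B\|_F^2.$$

The right side telescopes over $q$, so its mean is $O(|B|/k^2)$. Also, $\mathbb E\|G_B^q\|_{\rm op}^2=O(|A|)$. Writing $G_{i,B}^q$ for row $i$ of the block, Cauchy–Schwarz gives

$$\frac{\mathbb E\|G_{i,B}^q(\Xi_B-\Xi_B')\|}{\sqrt n}\le\frac{\mathbb E\big[\|G_B^q\|_{\rm op}\|\Xi_B-\Xi_B'\|_F\big]}{\sqrt{n|A|}}=O(k^{-3/2}).\tag{9}$$

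The same $O(k^{-3/2})$ bound holds with an independent standard Gaussian row $\tilde g_B$ in place of $G_{i,B}^q$.

Now write

$$G_i^q\Theta_D=\sum_BG_{i,B}^qM_B+\sum_BG_{i,B}^q\Xi_B .$$

In the second sum, replace $G_{i,B}^q$ by $\tilde g_B$, one group at a time. To bound the effect of one replacement on a test function, condition on $\mathcal F^+$, $G_{-B}^q$, $H_{t+1}^q$ and the rows $\tilde g_{B'}$ with $B'\ne B$.

By (i), this fixes $M_B$, $\Xi_B$ and, for each $i$, all terms from the other groups. The block $G_B^q$ has law $\nu_B^q$, and $i$ remains independent and uniform. The term $G_{i,B}^qM_B$ is a function of $i$ and $G_B^qP_{V_B^+}$.

Change $\Xi_B$ to $\Xi_B'$, apply Lemma 2, and change $\Xi_B'$ back. By (9), the error is

$$O(k^{-3/2})+2\big(\sqrt C/|A|\big)^{1/2}=O(k^{-3/2}).$$

There are fewer than $k$ replacements. Therefore

$$\frac{G_i^q\Theta_D}{\sqrt n}\approx\frac1{\sqrt n}\sum_BG_{i,B}^qM_B+\frac{\tilde g\,\Xi}{\sqrt n}.$$

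Together with (ii), this is (4) with $Q=Q_{2t+2}$, which completes Step 2.

Lemma 1(b) now gives $\mathsf P_{2t+2}$, closing the induction. In particular, $H_T$ is $Q_{2T}$-limited, and Lemma 1(a) gives (∗). ∎

**Extension to narrow inner sums.** The construction in part 1 needs each node to retain its edges. If the inner sum is too narrow for this, the factor of two disappears.

**Theorem 2.** *For fixed $T$, every GPI network with $L=o(n)$ has loss at least $R(Q_T)-o_P(1)$, with no restriction on its outer sums. This risk is attained with $L=O(\log n)$.*

**Proof.** For the upper bound, let $\phi$ be the summand in (2), and let $\alpha$ place the inner sum in slot $i$.

For the lower bound, take $k=\lfloor\log(n/L)\rfloor$. Use protocols whose speakers are the pairs $\{A,B\}$ of groups, including $A=B$. Each speaker sees only the edges between its two groups. Publishing the partial inner sums simulates the network with $C=TknL$, so the protocol is light. This class of protocols is also closed under replication.

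In Step 2, the block $G_B^q$ now affects a single speaker, whose input is public once $A$ is exposed. So $U_B$ is determined by $\hat H_t$ alone. If $t$-round histories are $Q_t$-limited, Lemma 1(b) gives property (ii) with $Q_{t+1}$ in place of $Q_{2t+2}$. Step 2 then shows that $H_{t+1}$ is $Q_{t+1}$-limited. Induction and Lemma 1(a) finish the proof. ∎

**Implications of Theorem 1.** First, the optimal risk is constant as the outer width grows from order $n\log n$ to any $o(n^2)$. In this range, width cannot replace depth.

Second, the bound is independent of parametrization and training. It allows attention, sorting or a recurrent network over each neighborhood, and unlimited computation on the summary.

Finally, (∗) applies to the *broadcast congested clique* (Drucker et al., 2014). There each node sees its incident edges and broadcasts one message per round. If messages have $b=o(n)$ bits, grouping the nodes with $k=\lfloor\log(n/b)\rfloor$ gives a light protocol. Predictions made from $T$ rounds of broadcasts therefore have loss at least $R(Q_{2T})-o_P(1)$.

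## 4 Related Work

The layer (3) and the device of storing features in slots are due to Herzig et al. (2018). Loukas (2020) used distributed computing to prove worst-case tradeoffs between depth and width for graph networks. Theorem 1 gives the exact risk on a natural input distribution.

**Optimality of message passing.** The closest results are those of Celentano et al. (2020) and Montanari & Wu (2022). They show that approximate message passing is optimal among methods that interleave a fixed number of matrix–vector products with Lipschitz maps. Our networks can perform nearly linearly many finite-precision products in each layer, and can apply arbitrary functions to whole rows. Optimality is also known among polynomials of constant degree (Montanari & Wein, 2022) and of degree $o(n)$ (Fu et al., 2026). Those results restrict degree and do not count rounds.

**Communication bounds for planted problems.** Rashtchian et al. (2021), Dudeja & Hsu (2022) and Kacham & Woodruff (2023) treat partitioned data, bounded memory and adaptive linear measurements, respectively. Chen & Grossman (2019) and Garg et al. (2026) prove broadcast lower bounds for planted cliques and bicliques in directed graphs, where the nodes' inputs are disjoint. These works allow many rounds but do not identify an exact risk. We know of no earlier exact risk characterization with shared edges.

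**Proof techniques.** Lemma 2 is a variant of the argument of Chakrabarti & Regev (2012) that most projections of a large set in Gaussian space are nearly Gaussian. The removal of advice in Lemma 1 uses the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Running a protocol on many values of one input is a classical device for overlapping inputs (Babai et al., 2003). Here we use it to make the directions found by the protocol independent of the noise they act on.

## 5 Examples

### 5.1 Binary Graph Labeling

Let the labels be uniform signs, with $F_{ab}=\sqrt\lambda\,ab$ and $\lambda>0$. Each node feature reveals its label with probability $\kappa\in(0,1)$ and is otherwise blank. State evolution reduces to

$$\tau_0=0,\qquad\tau_{s+1}=\lambda\big[\kappa+(1-\kappa)\,\mathbb E\tanh^2(\tau_s+\sqrt{\tau_s}\,g)\big],\qquad g\sim N(0,1).$$

By Theorem 1, the optimal classification error at depth $T$ and subquadratic width is

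$$(1-\kappa)\Pr\big(g>\sqrt{\tau_{2T}}\big).$$

The update is strictly increasing and $\tau_1>0$, so this error strictly decreases with $T$. Thus $T+1$ layers of nearly linear width beat all $T$-layer networks of subquadratic width. By Theorem 2, a network with sublinear inner width needs exactly $2T$ layers to match the optimum at depth $T$.

### 5.2 Community Detection by Broadcast

**Corollary 1.** *Fix $c>0$. Give the nodes uniform signs $y_i$, and join each pair independently by an undirected edge with probability $\frac12+c\,y_iy_j/\sqrt n$. Every constant-round broadcast protocol with $o(n)$-bit messages has accuracy at most $\frac12+o_P(1)$, even after the better global choice of sign.*

**Proof.** Use the model of Section 5.1 with $\kappa=0$ and $\lambda>2\pi c^2$. Then $Q_s=0$ for all $s$. The feature $z_{ij}$ is positive with probability

$$\tfrac12+\big(\sqrt{\lambda/(2\pi)}+o(1)\big)\,y_iy_j/\sqrt n .$$

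Flipping its sign with a suitable probability, using the shared seed, produces exactly the stated graph. Both endpoints can do this locally. Let the nodes broadcast their predictions in one extra round, and apply (∗) to these predictions and to their negation. ∎

For large $c$, the top eigenvector of the centered adjacency matrix gives accuracy close to one, by standard eigenvector perturbation. A single GPI layer with $W=n^2$ can store that matrix. So the hypothesis $W=o(n^2)$ in Theorem 1 cannot be relaxed to $O(n^2)$.

## 6 Conclusion

We characterized the power of the GPI architecture when its summary is too small to hold the graph. It improves on message passing by a factor of exactly two in depth, and nearly linear width already gives the full improvement.

Several questions remain open. Our proof treats fixed depth, because replication multiplies the communication at every step. It does not show that a stable fixed point of BP remains a barrier at polynomial depth. The exact risk is proved for Gaussian noise only. Finally, for $T$ rounds of node-by-node broadcast, the optimal risk lies between $R(Q_{2T})$ and $R(Q_T)$, and we have not determined its value.

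## 7 Supplementary Material

### 7.1 Proof of Lemma 1

**Part (a).** For labels $a,b$, define

$$\Lambda_{ba}^Q(x)=\exp\Big(x_a-x_b-\tfrac12(e_a-e_b)^\top Q(e_a-e_b)\Big).$$

In the single-node problem with true label $b$ and noise $x$, this is the likelihood ratio of $a$ to $b$. A change of measure gives

$$R(Q)=\mathbb E\min_{\ell\in\mathcal D}\sum_a\pi(a)\ell(a)\Lambda_{ya}^Q(g),\qquad g\sim N(0,Q).\tag{10}$$

Also, $\mathbb E_\eta\Lambda_{ba}^\Sigma(x+\eta)=\Lambda_{ba}^Q(x)$ for $\eta\sim N(0,\Sigma-Q)$.

Fix $\varepsilon>0$, and let $E$ be the event that the average loss on $A$ is at most $R(Q)-\varepsilon$. Suppose that $\Pr(E)\to p>0$ along a subsequence. Append the indicator of $E$ to the advice. Call the result $\omega$, and let $b_n=o(|A|)$ be its length.

*Removing the advice.* Choose $m=o(|A|)$ with $b_n=o(m)$. Apply the chain rule to the first $m$ labels in a random ordering of $A$. This gives a fixed set $J\subset A$, with $|J|<m$, such that

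$$\frac1{|A\setminus J|}\sum_{j\in A\setminus J}I(y_j;\omega\mid O,y_J)\le b_n/m\to0.$$

Using fresh randomness, draw $\omega'$ from the conditional law of $\omega$ given $(O,y_J)$. Let $E'$ and $\ell_j'$ be the resulting event and predictions. Then $\Pr(E')=\Pr(E)$, and Pinsker's inequality gives

$$\mathbb E[1_{E'}\ell_i'(y_i)]=\mathbb E[1_E\ell_i(y_i)]+o(1)\le p\,(R(Q)-\varepsilon)+o(1).\tag{11}$$

*Changing one label.* For $i\notin J$, the vector $1_{E'}\ell_i'$ depends only on the features, the other labels and independent randomness. Changing $y_i$ to $a$ multiplies the likelihood of the edge features by $\Lambda_{y_ia}^{\Sigma_i}(g_i)$, where $\Sigma_i=\frac1n\sum_{j\ne i}\theta_j\theta_j^\top$. Hence, for each such $i$,

$$\mathbb E[1_{E'}\ell_i'(y_i)]=\mathbb E\Big[1_{E'}\sum_a\pi_i(a)\ell_i'(a)\Lambda_{y_ia}^{\Sigma_i}(g_i)\Big].$$

Truncate the likelihood ratios at a constant $K$. This lowers the right side and makes its integrand bounded and Lipschitz in $g_i$. Average over $i$. At a cost of $o(1)$, we may include the nodes of $J$, replace $\Sigma_i$ by $\Sigma$, and replace $g_i$ by $\zeta+\eta$. The last replacement applies Definition 2 for each value of the fresh randomness. Integrating over $\eta$ and minimizing over the prediction gives

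$$\mathbb E[1_{E'}\ell_i'(y_i)]\ge\mathbb E[1_{E'}\psi_K(\pi_i,y_i,\zeta)]-o(1),\tag{12}$$

where

$$\psi_K(\pi,b,x)=\min_{\ell\in\mathcal D}\sum_a\pi(a)\ell(a)\,\mathbb E_\eta\min\{\Lambda_{ba}^\Sigma(x+\eta),K\}.$$

This function is bounded and continuous.

*Identifying $\zeta$.* The edges inside $A$ contribute $O(k^{-1/2})$ in $L^2$ to each $g_j$, $j\in A$. Without them, these vectors are i.i.d. Gaussians given the labels and node features, with covariance tending to $\Sigma$. So the empirical distribution of $(\pi_j,y_j,g_j)_{j\in A}$ converges in probability to $\mathrm{Law}(\pi,y)\otimes N(0,\Sigma)$.

Since $i$ is chosen independently and $p>0$, the law of $(\pi_i,y_i,g_i)$ given $E'$ has the same limit. By Definition 2, so does the law of $(\pi_i,y_i,\zeta+\eta)$ given $E'$. Divide its characteristic function by that of $\eta$, which never vanishes. By Lévy's continuity theorem, the law of $(\pi_i,y_i,\zeta)$ given $E'$ converges to $\mathrm{Law}(\pi,y)\otimes N(0,Q)$.

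Now (11) and (12) give $\mathbb E\psi_K(\pi,y,g)\le R(Q)-\varepsilon$ for $g\sim N(0,Q)$. As $K\to\infty$, the left side increases to $R(Q)$ by (10). This is a contradiction.

**Part (b).** With probability $1-o(1)$, $\dim V\le d$ for some $d$ with $d/n$ negligible. Fix a unit vector $u\in\mathbb R^r$. The vector $P_V\Theta_Au$ lies in a ball of radius $O(\sqrt{|A|})$ in $V$. It can therefore be specified to accuracy $\sqrt{|A|}/k$ by $O(d\log k)=o(|A|)$ bits of advice.

Clip the coordinates of this approximation to $[-\|F\|_{\rm op},\|F\|_{\rm op}]$, and use them to predict $\langle u,\theta_j\rangle$. Clipping cannot increase the error. Part (a), for squared error, gives

$$|A|^{-1}\|P_V^\perp\Theta_Au\|^2\ge u^\top(\Sigma-\Psi(Q))u-o_P(1).$$

Both quadratic forms are uniformly bounded. Applying this to arbitrarily fine finite nets of unit vectors gives the matrix inequality. ∎

### 7.2 Proof of Lemma 2

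Let $\tilde G$ be an independent standard Gaussian matrix. For a subspace $V$, put

$$\Delta(V)=\mathrm{KL}\big(\mathrm{Law}(GP_V)\,\|\,\mathrm{Law}(\tilde GP_V)\big).$$

By data processing, $\Delta$ is monotone and at most $\mathrm{KL}(\nu\|\gamma)$, which we may assume is finite.

Start with $V=\{0\}$. Whenever adding at most $2r$ dimensions increases $\Delta$ by more than $\beta$, add them. This stops after at most $\mathrm{KL}(\nu\|\gamma)/\beta$ steps, and the result is $V(\nu,\beta)$. Since $\Delta$ is lower semicontinuous, we can always add the first suitable tuple of rational vectors. The choice is thus measurable in $\nu$.

The subspace $V^++\operatorname{col}\Xi$ extends $V(\nu,\beta)$ by at most $2r$ dimensions. Therefore

$$\Delta(V^++\operatorname{col}\Xi)-\Delta(V^+)\le\beta.$$

The columns of $\Xi$ are orthogonal to $V^+$, so $\tilde G\Xi$ is independent of $\tilde GP_{V^+}$. By the chain rule, the left side equals

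$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G\Xi\mid GP_{V^+})\,\|\,\mathrm{Law}(\tilde G\Xi)\big).$$

The rows of $\tilde G\Xi$ are independent, so this is at least the sum of the corresponding divergences for single rows. Pinsker's and Jensen's inequalities give the claimed bound. ∎
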